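\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pf}{\mathcal{P}}
\newcommand{\NE}{\mathcal{NE}}
\newcommand{\NEh}{\widehat{\mathcal{NE}}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vh}{\widehat{\mathbf{v}}}
\newcommand{\vb}{\bar{\mathbf{v}}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cmin}{C_{\min}}
\newcommand{\dmax}{D_{\max}}
\newcommand{\tpmin}{\tilde p_{\min}}
\newcommand{\tpmax}{\tilde p_{\max}}

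\begin{document}

\title{Recovering the Equilibria of Graphical Games: A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we revisit the theorem of Ghoshal and Honorio that $\ell_1$-regularized logistic regression recovers the pure-strategy Nash equilibria (PSNE) of a $k$-sparse linear influence game on $n$ players from $O(k^2\log n)$ noisy joint actions. The theorem is false as printed: there are games satisfying all of its hypotheses on which every method needs $2^{\Omega(n)}$ samples. We repair three of the hypotheses and prove the published conclusion, for the same estimator, regularization range and sample bound. The proof consists of two scalar tail bounds and the sign of one derivative. We also show that the statement fails again if any one of the three repairs is omitted.
\end{abstract}

\section{Introduction and Related Work}

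Graphical games \cite{KLS} describe strategic interactions in which each agent responds to a few others. For the subclass of linear influence games \cite{IO}, Honorio and Ortiz \cite{HO} proposed learning the game from observed joint actions by one logistic regression per player. The main theorem of Ghoshal and Honorio \cite[Theorem 1]{GH17} asserts that this method returns a game with exactly the true PSNE set, from a number of samples logarithmic in the number of players.

Their argument, which develops \cite{GH16} and follows Ravikumar et al.\ \cite{RWL} in part, has five lemmas. It uses two matrix Chernoff bounds, a spectral bound on a third-order Taylor remainder, and separate error estimates on and off the support. Their later paper on polymatrix games \cite{GH18} follows a similar plan. We know of no shorter treatment and of no published correction.

Our aim is a simpler proof. We cannot give one for the statement exactly as printed, because that statement is false (Theorem~\ref{thm:lower}). We prove a corrected statement with the published constants (Corollary~\ref{cor}), as a case of a more general result (Theorem~\ref{thm:main}). The proof shows that the penalized loss is increasing in the outward direction at every point of a small $\ell_1$-sphere around the true parameter. This treats all coordinates at once. It needs no matrix concentration, no third-order remainder and no cone condition, and it uses only the inequalities of Hoeffding and Bernstein without proof.

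Finally, the techniques we use come from the Lasso literature. Bach \cite{Bach} exploited the fact that the logistic curvature has a Lipschitz logarithm. Localization by convexity appears in van de Geer \cite{vdG}, and entrywise comparison of sample and population matrices in van de Geer and B\"uhlmann \cite{vdGB}. Closest to our Lemma~\ref{lem:error} is the analysis of Huang and Zhang \cite{HZ}, of which it is a stripped-down variant. Measuring model mismatch by the expected gradient, with a penalty at least twice as large, is already done in \cite{GH18}. Our contribution is the counterexamples, the corrected statement, and an arrangement of these tools that reaches the published constants in about a page.

\section{Preliminaries}

A \emph{linear influence game} on $n$ players is given by a matrix $\mathbf W\in\R^{n\times n}$ with zero diagonal and a vector $\mathbf b\in\R^n$. Let $\mathbf w_{-i}$ be row $i$ of $\mathbf W$ with its diagonal entry removed. For a joint action $\x\in\{-1,+1\}^n$ put
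\[
\vv_i=(\mathbf w_{-i},-b_i)\in\R^n,\qquad \z_i=\z_i(\x)=x_i(\x_{-i},1)\in\{-1,+1\}^n .
\]
Player $i$ receives the payoff $\vv_i^T\z_i$, and $\x$ is a PSNE when all $n$ payoffs are nonnegative.

We write $\sigma(t)=1/(1+e^{-t})$ and $\eta(t)=\sigma'(t)=1/(2+2\cosh t)$. Since $2\cosh t\ge 2+t^2$ and $|\eta'/\eta|=|1-2\sigma|\le1$, we have
\begin{equation}\label{eq:eta}
\eta(t)\le \frac1{4+t^2},\qquad \eta(t+u)\ge e^{-|u|}\eta(t).
\end{equation}
Let $\bar Y$ be the mean of $m$ independent copies of a random variable $Y$. The inequalities of Hoeffding and Bernstein \cite[Chapter 2]{BLM} give, for $u>0$,
\begin{align}
\Pr\{|\bar Y-\E Y|>u\}&\le 2\exp(-8mu^2) &&\text{if } |Y|\le 1/4,\label{eq:hoef}\\
\Pr\{|\bar Y-\E Y|>u\}&\le 2\exp\Bigl(-\frac{mu^2}{2\E Y^2+4u/3}\Bigr) &&\text{if } |Y|\le 1.\label{eq:bern}
\end{align}

\section{Problem Formulation}

The true game has parameters $\vv_i^*$ with supports $S_i$, where $1\le|S_i|\le k$, and a nonempty PSNE set $\NE^*$. Let $\rho_{\min}$ be the least payoff of any player at any equilibrium. We observe $m$ independent joint actions drawn from a distribution $\Pf$, and wish to output a game whose PSNE set is $\NE^*$ with probability at least $1-\delta$, where $\delta\in(0,1)$. Throughout,
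\[
\eps=\sqrt{\frac2m\log\frac{6n^2}{\delta}} .
\]

The distributions allowed in \cite{GH17} are those satisfying the following \emph{signal condition}: the quantity $(2^n-|\NE^*|)\Pf(\x)$ lies in an interval $[\tpmin,\tpmax]\subset(0,\infty)$ for $\x\notin\NE^*$, and exceeds $\tpmax$ for $\x\in\NE^*$. The basic example is the \emph{global noise model}. It spreads a mass $q\in(|\NE^*|/2^n,1)$ evenly over $\NE^*$ and the remaining mass evenly over the complement, so that $\tpmin=\tpmax=1-q$.

\section{Method and Results}

\subsection{Assumptions}

The expected logistic loss of player $i$ is $L_i(\vv)=\E\log(1+e^{-\vv^T\z_i})$. With $t_i={\vv_i^*}^T\z_i$, its gradient and Hessian at the true parameter are
\[
\nabla L_i(\vv_i^*)=-\E[\sigma(-t_i)\z_i],\qquad \HH_i^*=\E[\eta(t_i)\z_i\z_i^T].
\]
The mismatch between the data and the logistic model is measured by
\[
\mu=\max_i\|\nabla L_i(\vv_i^*)\|_\infty .
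\]
Our first assumption concerns the curvature of the loss.

\begin{assumption}\label{ass:curv}
There is $C>0$ such that $\uu^T\HH_i^*\uu\ge C\|\uu_{S_i}\|_2^2$ for all $i$ and all $\uu\in\R^n$.
\end{assumption}

If $\Pf$ has full support, one may take for $C$ the least eigenvalue of the matrices $\HH_i^*$. Their diagonal entries are at most $1/4$, so $C\le1/4$ always. The other two assumptions concern the payoffs, and involve a margin $\rho\in(0,4/3]$.

\begin{assumption}\label{ass:in}
$\rho_{\min}\ge\rho$.
\end{assumption}

\begin{assumption}\label{ass:out}
At every $\x\notin\NE^*$, some player has payoff at most $-\rho/2$.
\end{assumption}

\subsection{Method}

The estimator is that of \cite{HO,GH17}. For each player, $\vh_i$ is any minimizer of
\[
\ell_i(\vv)+\lambda\|\vv\|_1,\qquad\text{where}\quad \ell_i(\vv)=\frac1m\sum_{l=1}^m\log\bigl(1+e^{-\vv^T\z_i^{(l)}}\bigr).
\]
We write $\NEh$ for the PSNE set of the resulting game, and $\HH_i^m=\nabla^2\ell_i(\vv_i^*)$.

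\paragraph{The published statement.}
Let $\cmin$ be the least eigenvalue of the matrices $\HH_i^*$, and $\dmax$ the largest eigenvalue of the matrices $\E[\z_i\z_i^T]$. These constants have two readings in \cite{GH17}: Assumption 2 there refers to the matrices without qualification, while Lemma 1 uses their $S_i\times S_i$ blocks. We settle both readings. With $f=|\NE^*|/2^{n-1}$, set
\begin{equation}\label{eq:nu}
\nu=\frac{\Pf(\NE^*)}{1+e^{\rho_{\min}}}+\frac{\tpmax-\tpmin+f\tpmin}{2-f},
\end{equation}
and let $K=5\cmin^2/(32k\dmax)-\nu$. Theorem 1 of \cite{GH17} claims that $\NEh=\NE^*$ with probability at least $1-\delta$, provided that the signal condition holds, $\rho_{\min}>5\cmin/\dmax$, and
\begin{gather}
\nu+\eps\le\lambda\le 2K+\nu-\eps,\label{eq:publam}\\
m\ge\max\Bigl\{\frac2{K^2}\log\frac{6n^2}\delta,\ \frac{2k}{\cmin}\log\frac{3kn}\delta,\ \frac{4k}{\tpmin}\log\frac{3kn}\delta\Bigr\}.\label{eq:pubm}
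\end{gather}

\subsection{Sufficient Conditions}

We first show that the sample gradient and Hessian are entrywise close to their expectations. A deterministic argument then bounds the estimation error, and the margins turn this bound into exact recovery. Both lemmas assume Assumption~\ref{ass:curv} and
\begin{equation}\label{eq:range}
2\mu+\eps\le\lambda\le \frac{C}{12k}.
\end{equation}
In their proofs we fix a player and drop the index $i$.

\subsubsection{The Finite Sample Gradient and Hessian}

\begin{lemma}\label{lem:conc}
With probability at least $1-\delta$, every player $i$ satisfies
\begin{equation}\label{eq:event}
\|\nabla\ell_i(\vv_i^*)\|_\infty\le\frac{5\lambda}8,\qquad \max_{j,j'}\bigl|(\HH_i^m-\HH_i^*)_{jj'}\bigr|\le\frac\lambda3 .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:hoef}, a given Hessian entry deviates from its mean by more than $\eps/3$ with probability at most $2(\delta/6n^2)^{16/9}\le\delta/(3n^3)$.

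A gradient coordinate is a mean of copies of $Y=-sz_j$, where $s=\sigma(-t)$. We bound $\E Y^2$. Assumption~\ref{ass:curv} and \eqref{eq:eta} give $C\|\vv^*\|_2^2\le\E[t^2\eta(t)]\le1$, so $\mu\|\vv^*\|_1\le\frac{C}{24k}\sqrt{k/C}\le\frac1{48}$. Integrating $4s\le1/(1-s)$ gives $2s^2\le-\log(1-s)=\log(1+e^{-t})$. By convexity of $L$,
\[
2\E Y^2\le L(\vv^*)\le L(\mathbf 0)+\nabla L(\vv^*)^T\vv^*\le\log2+\tfrac1{48}.
\]
Take $u=5\eps/8$ in \eqref{eq:bern}. Since $\eps\le\lambda\le\frac1{48}$, the denominator there is at most $\log 2+\frac1{24}<\frac34$. Hence the coordinate deviates from its mean by more than $5\eps/8$ with probability at most $2e^{-m\eps^2/2}=\delta/(3n^2)$.

Over all players there are $n^3$ Hessian entries and $n^2$ gradient coordinates. A union bound gives \eqref{eq:event}, because $\eps\le\lambda$ and $\mu+5\eps/8\le5\lambda/8$.
\end{proof}

The bound on $\E Y^2$ serves only to match the published lower limit on $\lambda$. If $\lambda\ge2(\mu+\eps)$, Hoeffding's inequality alone proves the lemma.

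\subsubsection{Recovering the PSNE Set}

\begin{lemma}\label{lem:error}
If \eqref{eq:event} holds, then $\|\vh_i-\vv_i^*\|_1<r$, where $r=8k\lambda/C$.
\end{lemma}

\begin{proof}
Suppose not. Let $\vv^*+\Delta$ be the point of the segment from $\vv^*$ to $\vh$ with $\|\Delta\|_1=r$, and write $\|\Delta_S\|_1=\alpha r$. The convex function
\[
\varphi(u)=\ell(\vv^*+u\Delta)+\lambda\|\vv^*+u\Delta\|_1
\]
attains its minimum at some $u\ge1$, so its left derivative at $1$ satisfies $\varphi'_-(1)\le0$.

For $u\in[0,1]$ we have $|u\Delta^T\z|\le r\le2/3<\log2$, so \eqref{eq:eta} gives $\nabla^2\ell(\vv^*+u\Delta)\succeq\frac12\HH^m$. By Assumption~\ref{ass:curv}, the Cauchy--Schwarz inequality and \eqref{eq:event},
\[
\tfrac12\Delta^T\HH^m\Delta\ge\frac{C\alpha^2r^2}{2k}-\frac{\lambda r^2}6=\lambda r\Bigl(4\alpha^2-\frac r6\Bigr).
\]
The norm $\|\vv^*+u\Delta\|_1$ grows at rate $(1-\alpha)r$ off $S$, and falls at rate at most $\alpha r$ on $S$. Therefore
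\begin{align*}
\varphi'_-(1)&\ge\nabla\ell(\vv^*)^T\Delta+\int_0^1\Delta^T\nabla^2\ell(\vv^*+u\Delta)\Delta\,du+\lambda r(1-2\alpha)\\
&\ge\lambda r\Bigl(-\frac58+4\alpha^2-\frac r6+1-2\alpha\Bigr)
=\lambda r\Bigl(\bigl(2\alpha-\tfrac12\bigr)^2+\frac18-\frac r6\Bigr)>0,
\end{align*}
a contradiction.
\end{proof}

The recovery theorem follows at once.

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{ass:curv} and \ref{ass:in} hold and that
\begin{equation}\label{eq:lam}
2\mu+\eps\le\lambda\le\frac{\rho C}{16k}.
\end{equation}
Then, with probability at least $1-\delta$,
\[
\NE^*=\{\x:\ \vh_i^T\z_i\ge\rho/2\text{ for all }i\}\subseteq\NEh .
\]
If Assumption~\ref{ass:out} also holds, then $\NEh=\NE^*$ on the same event.
\end{theorem}

\begin{proof}
As $\rho\le4/3$, \eqref{eq:lam} implies \eqref{eq:range}. By the two lemmas, with probability at least $1-\delta$ every learned payoff, at every joint action, differs from the true payoff by less than $8k\lambda/C\le\rho/2$. At $\x\in\NE^*$ all learned payoffs then exceed $\rho/2$. At $\x\notin\NE^*$ some true payoff is negative, so the corresponding learned payoff is below $\rho/2$. Under Assumption~\ref{ass:out} some true payoff is at most $-\rho/2$, so the corresponding learned payoff is negative.
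\end{proof}

\begin{corollary}[The published theorem, repaired]\label{cor}
The published statement is true, for all $\lambda$ and $m$ satisfying \eqref{eq:publam} and \eqref{eq:pubm}, after the following repairs.
\begin{itemize}
\item[\textup{(R1)}] In place of \eqref{eq:nu}, $\nu$ is any number with $\nu\ge2\mu$.
\item[\textup{(R2)}] $\cmin$ is the least eigenvalue of the full matrices $\HH_i^*$, or any other constant satisfying Assumption~\ref{ass:curv}.
\item[\textup{(R3)}] Assumption~\ref{ass:out} holds with $\rho=5\cmin/\dmax$.
\end{itemize}
\end{corollary}

\begin{proof}
Take $C=\cmin$ and $\rho=5\cmin/\dmax$. The matrix $\E[\z_i\z_i^T]$ has unit diagonal, so $\dmax\ge1$ under either reading, and $\rho\le5/4$. Since $2K+2\nu=\rho C/(16k)$, condition \eqref{eq:publam} implies \eqref{eq:lam}.
\end{proof}

\begin{remark}[Sample complexity]
Let $K_0=\rho C/(32k)-\mu$. The range \eqref{eq:lam} is nonempty exactly when $K_0>0$ and $m\ge\frac1{2K_0^2}\log(6n^2/\delta)$. If $\mu\le\rho C/(64k)$, this is $O\bigl(k^2\log(n/\delta)/(\rho C)^2\bigr)$ samples. The signal condition and the last two terms of \eqref{eq:pubm} are not needed. For $\rho=5\cmin/\dmax$, the number $K_0$ is the published $K$ with $\mu$ in place of $\nu$. Thus the factor $2$ in \eqref{eq:lam} costs neither samples nor tolerance to mismatch. We do not claim that this factor is optimal; the proof of Lemma 5 in \cite{GH17} also uses it.
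\end{remark}

\begin{remark}[Instances with $\mu=0$]
If $\mathbf W^*$ is symmetric and $\Pf(\x)\propto\exp(\frac14\x^T\mathbf W^*\x-\frac12{\mathbf b^*}^T\x)$, then $\Pf(x_i\mid\x_{-i})=\sigma(t_i)$, so $\mu=0$.

For an instance under global noise, split the players into pairs, and give both members of a pair $\{i,j\}$ the payoff $wx_ix_j$. Neither $\NE^*$ nor $\Pf$ depends on $w>0$, so we may choose $\sigma(w)=\Pr\{x_i=x_j\}$. The gradient then vanishes on $S_i$. Negating both $x_i$ and $x_j$ preserves $\Pf$ and $t_i$, and negates every feature outside $S_i$. Hence $\mu=0$ and Assumption~\ref{ass:curv} holds with $C=\eta(w)$. For fixed $q$, all $2^{n/2}$ equilibria are recovered exactly from $O(\log n)$ samples.
\end{remark}

\subsection{Necessary Conditions}

We now show that the repairs are needed. The proofs are in Appendix~\ref{app}, and nothing above depends on them. The first result uses Le Cam's two-point method \cite{Yu}.

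\begin{theorem}\label{thm:lower}
Let $n\ge6$ and $d=\lfloor n/3\rfloor$. There are two games on $n$ players, with $k=3$ and $2^d$ equilibria each, for which the following hold under the global noise model.
\begin{itemize}
\item[\textup{(a)}] For every $q\in(2^{d-n},1)$, a method that recovers the PSNE set of each game with probability at least $3/4$ needs $m\ge2^{d-1}$ samples.
\item[\textup{(b)}] For $n$ large and $q\in(2^{d-n},1/n]$, both games satisfy all published hypotheses with $\delta=1/4$, a common $\lambda$ and a common $m=O(\log n)$. This holds under either reading of $\cmin$ and $\dmax$, and \textup{(R3)} holds as well.
\end{itemize}
Hence the published statement is false, and Corollary~\ref{cor} is false without \textup{(R1)}.
\end{theorem}

\begin{remark}
The step that fails is Lemma 3 of \cite{GH17}, which takes \eqref{eq:nu} as an upper bound on $\mu$. In part (b) we have $\nu\to0$. But $\Pf$ approaches the uniform distribution in total variation, so a player with payoff $2x_ix_j$ has an expected gradient coordinate tending to $\frac12\tanh1$.
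\end{remark}

\begin{proposition}\label{prop:R3}
Corollary~\ref{cor} is false without \textup{(R3)}, already for $n=2$.
\end{proposition}

\begin{proposition}\label{prop:R2}
Corollary~\ref{cor} is false if \textup{(R2)} is replaced by the $S_i\times S_i$ reading of $\cmin$, already for $n=4$.
\end{proposition}

\paragraph{Concluding Remarks.}
Once the expected gradient at the true game is small, exact recovery has a short proof. Theorem~\ref{thm:lower} shows that some restriction of this kind is unavoidable, since sparsity, payoff margins and a strong signal together do not give even polynomial sample complexity. It would be interesting to characterize the sparse games that can be learned from $O(\log n)$ samples under global noise.

\appendix
\section{Detailed Proofs}\label{app}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Denote the actions of $3d$ of the players by $a_j,a_j',y_j$, for $1\le j\le d$. In the first game the payoffs are
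\[
2a_ja_j'\ \text{ for } a_j\text{ and }a_j',\qquad 2y_1a_1\ \text{ for }y_1,\qquad 2y_j(y_{j-1}+a_j-1)\ \text{ for }y_j,\ j\ge2.
\]
Any remaining player $i$ has payoff $2x_i$. The second game differs only in that $y_d$ has payoff $-2y_d$. In both games all payoffs lie in $\{\pm2,\pm6\}$.

In each game, every choice of $(a_1,\dots,a_d)$ extends to exactly one equilibrium. In the first game this equilibrium has $y_j=+1$ if and only if $a_1=\dots=a_j=+1$. The two PSNE sets therefore differ only in the equilibrium extending $(+1,\dots,+1)$.

(a) The two data distributions differ by exchanging the masses of two points, each of mass at most $2^{-d}$. The laws of $m$ samples are thus within $m2^{-d}$ in total variation. Success with probability $3/4$ on both games forces this distance to be at least $1/2$.

(b) Under the uniform distribution, $\E[\z_i\z_i^T]=\mathbf I$. We have $\Pf(\x)\ge2^{-n-1}$ everywhere and $\Pf(\x)\le2^{-n}$ off $\NE^*$. Hence
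\[
\HH_i^*\succeq\tfrac12\eta(6)\,\mathbf I,\qquad \E[\z_i\z_i^T]\preceq(1+qn)\,\mathbf I\preceq2\,\mathbf I .
\]
Under either reading, $5\cmin^2/(32k\dmax)$ is therefore at least an absolute constant $A>0$. The condition on $\rho_{\min}$ and (R3) hold because $5\cmin/\dmax\le5/4<2$. Formula \eqref{eq:nu} gives $\nu\le1/n+2^{d+1-n}$, which is at most $A/2$ for large $n$. Then $K\ge A/2$, and $\lambda=A$ satisfies \eqref{eq:publam} as soon as $\eps\le A/2$. Since $\tpmin\ge1/2$, this inequality and \eqref{eq:pubm} both hold for some $m=O(\log n)$.
\end{proof}

\paragraph{A two-player game.}
Both propositions use the following construction. For $0<\theta<1$ and $s\in\R$, define the weights
\[
Q_s(+,+)=1,\qquad Q_s(+,-)=Q_s(-,+)=\theta,\qquad Q_s(-,-)=\theta e^s .
\]
Let $G_s$ be the symmetric two-player game in which player $i$ has payoff $x_ih(x_{-i})$, where $h$ is the affine function with $h(+)=\log(1/\theta)$ and $h(-)=-s$. At $(+,+)$ both payoffs are $\log(1/\theta)$, and at $(-,-)$ both are $s$. At each of the other two joint actions, one payoff is $\log\theta<0$. If $|s|<\log(1/\theta)$, both coordinates of each $\vv_i^*$ are positive. Under $\Pf\propto Q_s$ we have $\Pf(x_i\mid x_{-i})=\sigma(t_i)$, so $\mu=0$.

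\begin{proof}[Proof of Proposition~\ref{prop:R3}]
Take $G_{-\tau}$ and $\Pf\propto Q_{-\tau}$, with $\theta=e^{-2}$ and $0<\tau\le1$. Then $\NE^*=\{(+,+)\}$, $\rho_{\min}=2$, and the signal condition holds. Put $\nu=0$ and $\delta=1/4$. The constants $\cmin$, $\dmax$ and $\tpmin$ are positive and continuous for $\tau\in[0,1]$. So a single pair $(\lambda,m)$ satisfies \eqref{eq:publam} and \eqref{eq:pubm} for all these $\tau$, and we may choose it with $\Pf(+,+)^m<1/4$.

Let $N_{\x}$ count the samples equal to $\x$, and consider the event $N_{--}\ge\max\{N_{+-},N_{-+},1\}$. At $\tau=0$ the three counts are exchangeable, so the event has probability at least $(1-\Pf(+,+)^m)/3>1/4$. By continuity, its probability exceeds $1/4$ for some $\tau>0$.

Parametrize the objective of player 1 by the values $\beta_+$ and $\beta_-$ of the fitted affine function at $x_2=\pm1$. The penalty is $\lambda\max\{|\beta_+|,|\beta_-|\}$, and the part of $m\ell_1$ that involves $\beta_-$ is
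\[
N_{+-}\log(1+e^{-\beta_-})+N_{--}\log(1+e^{\beta_-}).
\]
On our event this is strictly increasing for $\beta_-\ge0$, so every minimizer has $\beta_-\le0$. The learned payoff $-\beta_-$ of player 1 at $(-,-)$ is then nonnegative, and the same holds for player 2. Thus $(-,-)\in\NEh\setminus\NE^*$ with probability greater than $\delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:R2}]
Asymptotic notation refers to $\theta\to0$. Put $\tau=\theta^{3/4}$. Players $1,2$ play $G_{-\tau}$, players $3,4$ play $G_1$, and
\[
\Pf(\x)\propto Q_{-\tau}(x_1,x_2)\,Q_1(x_3,x_4)+\theta^{5/2}\,\one[\x=(-,-,-,-)].
\]

\emph{The hypotheses hold.} The equilibria are $(+,+,+,+)$ and $(+,+,-,-)$, with weights $1$ and $e\theta$. All other weights are at most $\theta$ for small $\theta$, so the signal condition holds. Also $\rho_{\min}=1$. Only the added point mass contributes to the expected gradients, so $\mu\le\theta^{5/2}$.

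We have $\HH_i^*=\sum_{\y}\omega_i(\y)(\y,1)(\y,1)^T$, where $\omega_i(\y)=\Pf(\x_{-i}=\y)\,\eta({\vv_i^*}^T(\y,1))$. This weight is $\Theta(\theta)$ when the pair not containing $i$ plays $(+,+)$, and $\Theta(\theta^2)$ otherwise. Thus the block reading gives $\cmin=\Theta(\theta)$, while Assumption~\ref{ass:curv} holds with some $C=\Theta(\theta^2)$. Moreover $1\le\dmax\le4$. Take $\nu=2\theta^{5/2}$ and $\lambda=3\theta^{5/2}$, so that $K=\Theta(\theta^2)$. For small $\theta$, the condition on $\rho_{\min}$, (R1) and (R3) all hold, and so do \eqref{eq:publam} and \eqref{eq:pubm} for every large $m$.

\emph{The conclusion fails.} The function $L_i+\lambda\|\cdot\|_1$ is strictly convex; let $\vb_i$ be its minimizer. All $\vh_i$ lie in the ball $\|\vv\|_1\le(\log2)/\lambda$, on which $\ell_i\to L_i$ uniformly almost surely as $m\to\infty$. Hence $\vh_i\to\vb_i$ almost surely. It suffices to show that the parameters $\vb_i$ give all four players a positive payoff at $(-,-,-,-)\notin\NE^*$.

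The proof of Lemma~\ref{lem:error}, with $L_i$ in place of $\ell_i$, gives $\|\vb_i-\vv_i^*\|_1=O(\theta^{1/2})$. This settles players 3 and 4, whose true payoffs are $1$. By symmetry it remains to treat player 1.

For $\y=(x_2,x_3,x_4)$, let $g(\y)=(\vb_1-\vv_1^*)^T(\y,1)$. By symmetry and uniqueness, $x_3$ and $x_4$ have the same coefficient $c$ in $g$, so
\begin{equation}\label{eq:g}
g(\y)=g(x_2,+,+)-c\,(2-x_3-x_4).
\end{equation}
The gradient is $\nabla L_1(\vb_1)=\sum_{\y}T(\y)(\y,1)$, where
\[
T(\y)=\Pf(\x_{-1}=\y)\,\sigma\bigl(\vb_1^T(\y,1)\bigr)-\Pf(+,\y)=\bar\omega(\y)g(\y)+\gamma\,\one[\y=(-,-,-)].
\]
The second equality is the mean value theorem, with positive numbers $\bar\omega(\y)=\Theta(\omega_1(\y))$ and $\gamma=\Theta(\theta^{5/2})$. The coefficients of $x_2$ and of $1$ in $\vb_1$ are positive, so optimality gives $\sum T=\sum Tx_2=-\lambda$ and $\sum Tx_3\ge-\lambda$. Consequently
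\[
\sum_{x_2=+}T(\y)=-\lambda,\qquad\sum_{x_2=-}T(\y)=0,\qquad\sum_{x_3=-}T(\y)\le0 .
\]
Every term with $(x_3,x_4)\ne(+,+)$ is $O(\theta^{5/2})$, so the two equalities give $g(\pm,+,+)=O(\theta^{3/2})$. Substituting \eqref{eq:g} into the inequality gives $c\cdot\Theta(\theta^2)\ge\gamma-O(\theta^{7/2})$. Hence $c$ is at least a positive constant times $\theta^{1/2}$. The payoff of player 1 at $(-,-,-,-)$ under $\vb_1$ is
\[
-\tau-g(-,-,-)=4c-\theta^{3/4}-O(\theta^{3/2}),
\]
which is positive for small $\theta$. Therefore $\Pr\{\NEh=\NE^*\}\to0$ as $m\to\infty$.
\end{proof}

\end{document}
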